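# A short proof of the convergence of SAEM coupled with an MCMC procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuhn and Lavielle (2004) showed that the stochastic approximation EM algorithm (SAEM) still approaches the stationary points of the observed likelihood when the missing data are drawn by a Markov chain. We give a short, self-contained proof of their theorem. Once the running average of the noise is subtracted from the iterates, the algorithm maximizes an average of EM lower bounds, and the maximum increases up to a summable error. The argument uses no general theorem of stochastic approximation, no Poisson equation, no martingale convergence theorem and no form of Sard's theorem. It also shows that one assumption of the theorem, differentiability of high order, can be removed.

**Mathematics Subject Classification.** 62F10, 62L20, 65C40.

**Keywords and phrases.** EM algorithm, SAEM algorithm, MCMC algorithm, stochastic approximation, minorization-maximization.

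## 1. Introduction

In a model with missing data, the likelihood is an integral that can seldom be maximized directly. The EM algorithm of Dempster, Laird and Rubin [6] maximizes instead a succession of lower bounds, each given by a conditional expectation. When this expectation is out of reach, the SAEM algorithm of Delyon, Lavielle and Moulines [5] estimates it by a running average of simulations. In practice, the simulations usually come from a Markov chain. Convergence in that case is the subject of Theorem 1 of Kuhn and Lavielle [9].

The proof in [9] has several layers. A Poisson equation is solved, and the regularity of its solution is studied. A proposition of Benveniste *et al.* [2], based on martingales, then controls the noise. Finally, a general convergence theorem of [5] is applied. That theorem requires the critical values of a Lyapunov function to have empty interior. This is obtained from Sard's theorem, at the price of as many derivatives as there are sufficient statistics.

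Our aim is to replace all of this by two telescoping sums. The first shows that the averaged noise $\delta_k$ satisfies $\sum\gamma_k|\delta_{k-1}|^2<\infty$, where the $\gamma_k$ are the step sizes. The second is deterministic, and transfers this property to the gradient of the log-likelihood. The tools are Taylor's formula and the inequalities of Jensen and Cauchy-Schwarz.

Several later works analyze this algorithm or closely related ones. In [1], Andrieu, Moulines and Priouret treat more general chains, again through the Poisson equation and a condition on critical values. In [7], Gruffaz *et al.* allow biased kernels and use quantitative forms of Sard's theorem. In [8], Karimi *et al.* obtain non-asymptotic bounds by a direct descent argument. They need a Lyapunov function with Lipschitz gradient, a drift that dominates the squared mean field, and regularly decreasing steps. These conditions are not among the hypotheses of [9].

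Our proof borrows two main ideas. Following the optimum of an average of surrogate functions is the method of Mairal [11], extended to Markovian data by Lyu [10]. It is close to the variational view of EM taken by Neal and Hinton [13]. In [10, 11], however, the law of the data does not depend on the current parameter. Subtracting the averaged noise is a device of Bravo and Cominetti [3] for nonexpansive maps, also used by Chandak [4] for contractions. What we add is that, when the two ideas are combined, the noise enters the SAEM ascent inequality only through $|\delta_k|^2$. This quantity can be estimated directly for any square-summable steps.

## 2. The SAEM algorithm with Markovian simulation

### 2.1. The model

The observation $y$ is fixed. The missing data $z$ range over $\mathbb R^d$, equipped with a $\sigma$-finite measure $\mu$. From the complete likelihood $f(y,z;\theta)$ we form the observed log-likelihood and the conditional density of $z$:

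$$l(\theta)=\log\int f(y,z;\theta)\,\mu(\mathrm dz),\qquad p_\theta(z)=f(y,z;\theta)\,e^{-l(\theta)}.$$

The assumptions on the model are those of [5, 9].

- **(M1)** The parameter set $\Theta\subset\mathbb R^p$ is open, and $f(y,z;\theta)=\exp L(S(z);\theta)$, where
$$L(s;\theta)=-\psi(\theta)+\langle s,\phi(\theta)\rangle.$$
The statistic $S$ is Borel and integrable under every $p_\theta$. The convex hull of its range lies in an open set $\mathcal S\subset\mathbb R^m$.
- **(M2)** $\psi$ and $\phi$ are of class $C^2$.
- **(M3)** The map $\bar s:\Theta\to\mathcal S$, $\bar s(\theta)=\int S\,p_\theta\,\mathrm d\mu$, is of class $C^1$.
- **(M4)** $l$ is of class $C^1$, and $\int f\,\mathrm d\mu$ may be differentiated under the integral sign.
- **(M5)** There is a $C^1$ map $\hat\theta:\mathcal S\to\Theta$ such that $\hat\theta(s)$ maximizes $L(s;\cdot)$ over $\Theta$ for every $s\in\mathcal S$.

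### 2.2. The algorithm

Let $(\Pi_\theta)_{\theta\in\Theta}$ be Markov kernels, and let $\mathcal F_k=\sigma(s_0,z_0,\dots,z_k)$. Starting from $(s_0,z_0)$, iteration $k\ge1$ is

$$\theta_k=\hat\theta(s_{k-1}),\qquad z_k\mid\mathcal F_{k-1}\sim\Pi_{\theta_k}(z_{k-1},\cdot),\qquad s_k=(1-\gamma_k)s_{k-1}+\gamma_kS(z_k).\tag{1}$$

The step sizes are deterministic. Kuhn and Lavielle make the following two assumptions, of which we shall use only the first.

- **(SAEM1)** $\gamma_k\in[0,1]$, $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$.
- **(SAEM2)** $l$ and $\hat\theta$ are $m$ times differentiable.

## 3. Convergence result

Let $P_\theta$ be the kernel of exact simulation, $P_\theta(z,\mathrm dz')=p_\theta(z')\mu(\mathrm dz')$. For a signed kernel $R$, let $\|R\|$ be its operator norm on bounded functions, which is the supremum over $z$ of the total variation norm of $R(z,\cdot)$. Our assumption on the simulation step is:

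- **(SAEM3″)** The $\Pi_\theta$ are kernels on a Borel set $\mathcal E$ which contains $z_0$ and on which $S$ is bounded. The law $p_\theta\,\mathrm d\mu$ is carried by $\mathcal E$ and invariant under $\Pi_\theta$. For each compact $V\subset\Theta$, there are $C<\infty$ and $\rho\in(0,1)$ such that, for $\theta,\theta'\in V$ and $j\ge1$,
$$\|\Pi_\theta-\Pi_{\theta'}\|\le C|\theta-\theta'|,\qquad \|\Pi_\theta^j-P_\theta\|\le C\rho^j.\tag{2}$$

This is implied by assumption **(SAEM3′)** of [9]. There, the state space $\mathcal E$ is moreover compact, and the second bound in (2) holds uniformly over all of $\Theta$. The Lipschitz condition is imposed, uniformly on $\mathcal E^2$, on the transition density $\Pi_\theta(z,z')$. Integrating it in $z'$ over $\mathcal E$, which has finite Lebesgue measure, gives the first bound in (2). If $\mathcal E$ is finite, one sums instead.

**Theorem 1.** *Suppose that* **(M1)**–**(M5)**, **(SAEM1)** *and* **(SAEM3″)** *hold, together with*

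- **(C)** *with probability 1, $(s_k)$ stays in a compact subset of $\mathcal S$, which may be random.*

*Then, with probability 1,*

$$\sum_{k\ge1}\gamma_k|\partial_\theta l(\theta_k)|^2<\infty\qquad\text{and}\qquad \lim_{k\to\infty}d(\theta_k,\mathcal L)=0,$$

*where $\mathcal L=\{\theta\in\Theta:\partial_\theta l(\theta)=0\}$.*

**Remarks:**

- This statement contains Theorem 1 of [9], which gives the second conclusion under **(M1)**–**(M5)**, **(SAEM1)**, **(SAEM2)**, **(SAEM3′)** and **(C)**.
- The results quoted in [9] are stated for decreasing steps, which **(SAEM1)** does not require. Also, Lemma 1 of [9] provides Hölder exponents less than 1, whereas the exponent 1 is used there to cover all square-summable steps. Neither point arises below.

**Proof of Theorem 1.** The letter $C$ denotes finite constants that do not depend on the indices. We use freely that a $C^1$ map on an open set is Lipschitz on each compact subset.

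*Step 1: removing the noise.* Put $e_k=S(z_k)-\bar s(\theta_k)$. Split $s_k=t_k+\delta_k$, where $t_0=s_0$, $\delta_0=0$ and

$$t_k=(1-\gamma_k)t_{k-1}+\gamma_k\bar s(\theta_k),\qquad \delta_k=(1-\gamma_k)\delta_{k-1}+\gamma_ke_k.\tag{3}$$

Both $|e_k|$ and $|\delta_k|$ are at most $2\sup_{\mathcal E}|S|$, so that $|\delta_k-\delta_{k-1}|\le C\gamma_k$. We need two lemmas, both proved in the appendix.

**Lemma 1.** *Under the assumptions of Theorem 1, $\sum\gamma_k|\delta_{k-1}|^2<\infty$ with probability 1.*

**Lemma 2.** *Assume* **(SAEM1)**. *If a sequence of vectors satisfies $|x_{k+1}-x_k|\le C\gamma_k$ and $\sum\gamma_k|x_k|^2<\infty$, then $x_k\to0$.*

Fix a sample path on which **(C)** and the conclusion of Lemma 1 hold. The rest of the argument is deterministic, and its constants may depend on this path.

By Lemma 2, $\delta_k\to0$. Hence some compact $\mathcal Q\subset\mathcal S$ contains every $s_k$, and contains $t_k$ for all large $k$. Let $V=\hat\theta(\mathcal Q)$. Choose $r>0$ so that the closed $r$-neighborhood $W$ of $V$ lies in $\Theta$. For large $k$, the point $\vartheta_k=\hat\theta(t_{k-1})$ is well defined, belongs to $V$, and satisfies

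$$|\vartheta_k-\theta_k|\le C|\delta_{k-1}|\le r.\tag{4}$$

*Step 2: averaging the EM lower bounds.* For $\theta,\theta'\in\Theta$, Jensen's inequality gives

$$l(\theta)=l(\theta')+\log\int e^{L(S;\theta)-L(S;\theta')}p_{\theta'}\,\mathrm d\mu\ \ge\ l(\theta')+L(\bar s(\theta');\theta)-L(\bar s(\theta');\theta').$$

Call the right-hand side $B(\theta|\theta')$. Equality holds at $\theta=\theta'$, so the gradients of the two sides agree there:

$$\partial_\theta l(\theta')=-\partial_\theta\psi(\theta')+\partial_\theta\phi(\theta')^t\,\bar s(\theta').$$

By **(M2)** and **(M3)**, it follows that $l$ is of class $C^2$.

Let $B_k=B(\cdot|\theta_k)$. Choose a constant $c_0$ such that $A_0=L(s_0;\cdot)+c_0\le l$ on $W$, and define

$$A_k=(1-\gamma_k)A_{k-1}+\gamma_kB_k.$$

By induction, $A_k\le l$ on $W$. Since $L$ is affine in $s$, (3) shows that $A_k$ and $L(t_k;\cdot)$ differ by a constant. Consequently, for large $k$, *the point $\vartheta_{k+1}$ maximizes $A_k$ over $\Theta$.*

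The sequences $(t_k)$ and $(\bar s(\theta_k))$ are bounded. The Hessians of $l-A_k$ and $l-B_k$ are therefore bounded on $W$ by a constant $H>0$ independent of $k$. We enlarge $H$ so that $|\partial_\theta l|\le rH$ on $V$.

*Step 3: the ascent inequality.* Let $k$ be large. The function $l-B_k$ vanishes at $\theta_k$ together with its gradient. By (4) and Taylor's formula,

$$(l-B_k)(\vartheta_k)\le C|\delta_{k-1}|^2.\tag{5}$$

The function $l-A_{k-1}$ is nonnegative on $W$. Its gradient at $\vartheta_k$ is $g_k=\partial_\theta l(\vartheta_k)$, because $\vartheta_k$ maximizes $A_{k-1}$. The segment from $\vartheta_k$ to $\vartheta_k-g_k/H$ lies in $W$, so Taylor's formula gives

$$0\le(l-A_{k-1})(\vartheta_k-g_k/H)\le(l-A_{k-1})(\vartheta_k)-\frac{|g_k|^2}{2H}.\tag{6}$$

Using $A_k(\vartheta_{k+1})\ge A_k(\vartheta_k)$, and then (5) and (6), we obtain

$$A_k(\vartheta_{k+1})-A_{k-1}(\vartheta_k)\ \ge\ \gamma_k(B_k-A_{k-1})(\vartheta_k)\ \ge\ \frac{\gamma_k|g_k|^2}{2H}-C\gamma_k|\delta_{k-1}|^2.\tag{7}$$

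The left-hand side telescopes, and $A_k(\vartheta_{k+1})\le\max_W l$. Hence $\sum\gamma_k|g_k|^2<\infty$ by Lemma 1.

Since $\partial_\theta l$ is Lipschitz on $V$, (4) and Lemma 1 now give $\sum\gamma_k|\partial_\theta l(\theta_k)|^2<\infty$. Moreover,

$$|\partial_\theta l(\theta_{k+1})-\partial_\theta l(\theta_k)|\le C|s_k-s_{k-1}|\le C\gamma_k,$$

so $\partial_\theta l(\theta_k)\to0$ by Lemma 2. Thus $(\theta_k)$ stays in the compact set $V$ and has all its cluster points in $\mathcal L$. This proves that $d(\theta_k,\mathcal L)\to0$. □

## 4. Application to Metropolis-Hastings kernels

The bounds (2) are local in $\theta$ and involve no transition density, which is convenient for kernels with a rejection step. Suppose that $\mu$ is a finite measure carried by $\mathcal E$ and that $S$ is bounded on $\mathcal E$. Let $\Pi_\theta$ be a Metropolis-Hastings step whose proposal density $q(z,z')$ with respect to $\mu$ does not depend on $\theta$ and lies between two positive constants. The acceptance probability is

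$$\min\left\{1,\ e^{\langle S(z')-S(z),\,\phi(\theta)\rangle}\,\frac{q(z',z)}{q(z,z')}\right\}.$$

On a compact set $V$, it is Lipschitz in $\theta$ uniformly in $(z,z')$, which gives the first bound in (2). It is also bounded away from zero. Hence $\Pi_\theta(z,\cdot)\ge\varepsilon\mu/\mu(\mathcal E)$ for some $\varepsilon\in(0,1)$ and all $(\theta,z)\in V\times\mathcal E$. This Doeblin condition implies $\|\Pi_\theta^j-P_\theta\|\le2(1-\varepsilon)^j$ (see Chap. 16 of [12]), and **(SAEM3″)** holds.

## A. Appendix

**Proof of Lemma 1.** Fix a deterministic compact set $\mathcal Q\subset\mathcal S$, and let $V=\hat\theta(\mathcal Q)$. Let $\chi_k$ be the indicator of the event $\{s_0,\dots,s_{k-1}\in\mathcal Q\}\in\mathcal F_{k-1}$. We shall prove that

$$\sum_{k\ge1}\gamma_k\,\mathrm E\big[\chi_k|\delta_{k-1}|^2\big]<\infty.\tag{8}$$

By **(C)**, the lemma then follows on letting $\mathcal Q$ run through an increasing sequence of compact sets whose interiors cover $\mathcal S$. In this proof all constants are deterministic.

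Square the identity $\delta_k=\delta_{k-1}+\gamma_k(e_k-\delta_{k-1})$, multiply by $\chi_k\ge\chi_{k+1}$, and take expectations. With $a_k=\mathrm E[\chi_k\langle\delta_{k-1},e_k\rangle]$, this gives

$$2\gamma_k\mathrm E\big[\chi_k|\delta_{k-1}|^2\big]\le \mathrm E\big[\chi_k|\delta_{k-1}|^2\big]-\mathrm E\big[\chi_{k+1}|\delta_k|^2\big]+2\gamma_ka_k+C\gamma_k^2.$$

The difference on the right telescopes. To obtain (8), it is therefore enough to show that $\sum\gamma_k|a_k|<\infty$.

We first recall the proof of a standard perturbation bound (compare [1]). Put $R_\theta=\Pi_\theta-P_\theta$. Since $\Pi_\theta P_\theta=P_\theta\Pi_\theta=P_\theta^2=P_\theta$, we have $R_\theta^j=\Pi_\theta^j-P_\theta$ and $\Pi_\theta R_\theta^j=R_\theta^{j+1}$ for $j\ge1$.

The function $\log p_\theta(z)=L(S(z);\theta)-l(\theta)$ is Lipschitz in $\theta\in V$, uniformly in $z\in\mathcal E$. Integrating the inequality $|p_\theta-p_{\theta'}|\le(p_\theta+p_{\theta'})\,|\log p_\theta-\log p_{\theta'}|$ shows that $P_\theta$, and hence $R_\theta$, is Lipschitz on $V$. From (2) and the identity

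$$R_\theta^j-R_{\theta'}^j=\sum_{i=0}^{j-1}R_\theta^i\,(R_\theta-R_{\theta'})\,R_{\theta'}^{j-1-i},$$

we deduce that, for $\theta,\theta'\in V$ and $j\ge1$,

$$\|R_\theta^j\|\le C\rho^j,\qquad\|R_\theta^j-R_{\theta'}^j\|\le Cj\rho^j|\theta-\theta'|.\tag{9}$$

In [2, 9], the functions $R_\theta^jS$ are summed to solve the Poisson equation. We keep them separate, and set, for $k,j\ge1$,

$$a_{k,j}=\mathrm E\big[\chi_k\langle\delta_{k-1},R_{\theta_k}^jS(z_{k-1})\rangle\big].$$

Then $a_{1,j}=0$, because $\delta_0=0$. Conditioning on $\mathcal F_{k-1}$ gives $a_k=a_{k,1}$, as well as the first of the following equalities; the second is the definition:

$$a_{k,j+1}=\mathrm E\big[\chi_k\langle\delta_{k-1},R_{\theta_k}^jS(z_k)\rangle\big],\qquad a_{k+1,j}=\mathrm E\big[\chi_{k+1}\langle\delta_k,R_{\theta_{k+1}}^jS(z_k)\rangle\big].$$

Compare the two integrands by means of (9). If $\chi_{k+1}=1$, then $\theta_k,\theta_{k+1}\in V$ and $|\theta_{k+1}-\theta_k|+|\delta_k-\delta_{k-1}|\le C\gamma_k$, so they differ by at most $Cj\rho^j\gamma_k$. If $\chi_k-\chi_{k+1}=1$, they differ by at most $C\rho^j$. Otherwise both vanish. Thus

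$$|a_{k+1,j}-a_{k,j+1}|\le Cj\rho^jb_k,\qquad\text{where } b_k=\gamma_k+\mathrm E[\chi_k-\chi_{k+1}].$$

The nonnegative numbers $\mathrm E[\chi_k-\chi_{k+1}]$ have sum at most 1, so $\sum b_k^2<\infty$. Passing from $a_{k,1}$ to $a_{k-1,2}$, and so on down to $a_{1,k}=0$, we get

$$|a_k|\le C\sum_{j=1}^{k-1}j\rho^jb_{k-j}.$$

Finally, by the Cauchy-Schwarz inequality,

$$\sum_{k\ge1}\gamma_k|a_k|\le C\sum_{j\ge1}j\rho^j\sum_{k>j}\gamma_kb_{k-j}\le C\Big(\sum_{j\ge1}j\rho^j\Big)\Big(\sum_{k\ge1}\gamma_k^2\Big)^{1/2}\Big(\sum_{k\ge1}b_k^2\Big)^{1/2}<\infty.\qquad\square$$

Lemma 2 is a known discrete form of Barbălat's lemma, and a version of it is used in [11]. The passage to the cube below follows the continuous-time argument of Tao [14].

**Proof of Lemma 2.** By the mean value theorem,

$$\big||x_{k+1}|^3-|x_k|^3\big|\le3C\gamma_k\big(|x_k|+C\gamma_k\big)^2\le6C\gamma_k|x_k|^2+6C^3\gamma_k^3.$$

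The right-hand side is summable, so $|x_k|$ converges. The limit is zero, since $\sum\gamma_k=\infty$ and $\sum\gamma_k|x_k|^2<\infty$. □
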